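\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\B}{\mathsf B}

\begin{document}

\title[Inference from sampled leaves]{Sharp Limits for Inference from the Sampled Leaves of a Large Finite-Variance Galton--Watson Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what can be learned from the subtree spanned by $k$ random leaves of a Galton--Watson tree conditioned to have a known number $n$ of vertices. Offspring laws are critical with finite, non-zero variance. When $k\to\infty$ and $k=o(n)$, the subtree is asymptotically equivalent to one Gaussian observation and a sequence of independent Poisson counts. An estimator that is consistent for every offspring law exists if and only if $k\gg n/\log^2 n$. Near a law that allows single children, under a bound on a moment of order $\alpha>2$, the minimax rate in total variation is $\min\{1,(n/(k\log^2n))^{\alpha/2}\}$ as long as the sampled fraction of leaves stays away from one. Laws with finite $j$th moments that first differ in that moment, $j\ge3$, become distinguishable at $k\asymp n^{1-2/j}$. If the third factorial moment is finite and positive, the Continuum Random Tree model breaks down in total variation at $k\asymp n^{1/3}$. Under a fourth moment, we correct the associated $\chi^2$ test so that it is valid whenever $k\to\infty$ and $k=o(n)$.
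\end{abstract}
\maketitle

\section{Introduction}

A large tree is often analysed through a sample of its leaves. Bharath, Kambadur, Dey, Rao and Baladandayuthapani \cite{BKDRB} built a testing framework on this idea. They replace a conditioned Galton--Watson tree with $n$ vertices by the least common ancestor tree, or $L$-tree, of $k$ random leaves. They model the $L$-tree by a marginal of the Continuum Random Tree (CRT), and use its length to test hypotheses about the offspring law. The approximation is Aldous' theorem \cite{Aldous}, in which $k$ is fixed, whereas their application uses between 10\% and 40\% of the leaves. They leave open how large a tree must be for the method to be valid.

Earlier work concerns mainly the two ends of the range of $k$. For fixed $k$, convergence of sampled subtrees is a standard step towards scaling limits \cite{Aldous,CP,HM}, and in the finite-variance case the limit retains only the offspring variance. When the whole tree is seen, its degree counts are asymptotically normal \cite{Janson}, and estimators of the variance from Harris paths are developed in \cite{AGH}. The range in between raises four questions:\\
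(i) \emph{Model}: what is the distribution of the $L$-tree when $k$ grows?\\
(ii) \emph{Level}: for which $k$ are the CRT model and its $\chi^2$ calibration correct?\\
(iii) \emph{Power}: how many leaves does any test need to separate two offspring laws?\\
(iv) \emph{Recovery}: when, and how accurately, can the whole offspring law be estimated?

We address these questions for critical laws with finite, non-zero variance $\sigma^2$. The answers come from one reduction. For $1\ll k\ll n$, the $L$-tree is statistically equivalent to a Gaussian total length together with independent Poisson counts of its branch points of degree three or more. The means of the counts are those produced by $n$ families in which each child is retained with probability $q\sim\sqrt{2k/(n\sigma^2)}$. Finite moments of the offspring law therefore become visible one at a time, at
\[
k\asymp n^{1/3},\ n^{1/2},\ n^{3/5},\ n^{2/3},\ \ldots
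\]
Beyond all these thresholds lies a last one. Every offspring law can be recovered once $k\gg n/\log^2n$, and this cannot be improved. Thus a vanishing fraction of the leaves suffices for tests that are consistent against every fixed alternative, but $n^{0.99}$ leaves do not.

Some ingredients are borrowed. That independent marking of the leaves of an unconditioned Galton--Watson tree produces another such tree is well known \cite{DW}. Recovery of a law from thinned independent samples is studied as lossy population recovery \cite{MS,DOS,PSW}. From that literature we take the use of Hadamard's convexity theorem and of the function $\exp\{-t(1+z)/(1-z)\}$. The exponent in Theorem \ref{elbow}, as a function of $q$, is that of \cite{PSW}, and a threshold of the form $q\log n\to\infty$ appears for urns in \cite{JPW}. What is new is the reduction of the size-conditioned tree to such a problem, and the resulting sharp statements about trees.

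Section 2 fixes notation. Section 3 gives the limit model and the thresholds for moments. Section 4 treats the CRT approximation and the $\chi^2$ test, and Section 5 treats estimation of the offspring law. Sections 6 and 7 contain examples and a discussion. All proofs are in the Supplementary Material, which follows the references.

\section{Notation and technical preliminaries}

\noindent\underline{\emph{Offspring laws}}: An \emph{offspring law} is the law $\pi=(\pi_j)_{j\ge0}$ of a variable $\xi$ with mean one and variance $\sigma^2\in(0,\infty)$. Its generating function is $\varphi$ and its factorial moments are $m_j=\varphi^{(j)}(1)$, so $m_2=\sigma^2$. Its span is $d=\gcd\{j:\pi_j>0\}$. We let $n\to\infty$ through values with $n\equiv1 \pmod d$ for every law under discussion. Convergence of laws refers to the norm $\sum_j(1+j^2)|\pi_j|$. A \emph{compact class} is a set of offspring laws with a common span that is compact in this norm. Quantities attached to a second law $\tilde\pi$ carry a tilde.

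\noindent\underline{\emph{$L$-trees}}: Let $\tau$ be the ordered Galton--Watson tree, and let $\tau_n$ be $\tau$ conditioned on $|\tau|=n$. Choose $k\le n$ leaves of $\tau_n$ uniformly without replacement, or all of them if there are fewer than $k$. The $L$-tree is the ordered tree formed by these leaves and their ancestors. Its law is $P_\pi$, and $n$ and $k$ are known. It has $N$ vertices, of which $N_j$ have $j$ children in the $L$-tree. We call $(N_j)_{j\ge0}$ its \emph{profile}. Adding an edge below the root and suppressing vertices with one child gives the equivalent form used in \cite{BKDRB}, a tree with positive integer edge lengths and total length $N$. Since leaves can be discarded at random, $\TV(P_\pi,P_{\tilde\pi})$ is non-decreasing in $k$.

\noindent\underline{\emph{Thinning}}: Given $\xi$, let $D$ be $\mathrm{Bin}(\xi,q)$. Its law $\B_q\pi$ has generating function $\varphi(1-q+qz)$, and coupling gives $\|\B_q\pi-\B_{q'}\pi\|_1\le2|q-q'|$. Put
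\[
\psi(q)=\varphi(1-q)-1+q=q^2\int_0^1(1-s)\varphi''(1-qs)\,ds .
\]
This function is strictly convex, increases from $0$ to $\pi_0$ on $[0,1]$, and satisfies
\begin{equation}\label{psi}
\pi_0q^2\le\psi(q)\le\sigma^2q^2/2 .
\end{equation}
For $k\le n\pi_0$ we define $q$ and $\theta_j$ by
\begin{equation}\label{q}
\psi(q)=\frac kn,\qquad \theta_j=(\B_q\pi)_j=\frac{q^j\varphi^{(j)}(1-q)}{j!}.
\end{equation}

\section{A limit model for $L$-trees}

\begin{theorem}\label{main}
The profile is sufficient for $\pi$: given the profile, the $L$-tree is uniformly distributed. Let $k\to\infty$ with $k=o(n)$, and take independent variables
\[
Y\sim\mathcal N\Big(nq,\frac n{2\sigma^2}\Big),\qquad Z_j\sim\Poi(n\theta_j),\quad j\ge3 .
\]
Then, uniformly over any compact class, $P_\pi(N_0=k)\to1$ and
\[
\TV\big((N,N_3,N_4,\ldots),\ (\lceil Y\rceil,Z_3,Z_4,\ldots)\big)\to0 .
\]
\end{theorem}

When $N_0=k$, the vector $(N,N_3,N_4,\ldots)$ determines the profile, because $\sum_j(j-1)N_j=-1$. Subtracting an independent uniform variable undoes the rounding of $Y$, up to a vanishing error in total variation. So the $L$-tree and $(Y,Z_3,Z_4,\ldots)$ can each be simulated from the other without knowledge of $\pi$, with uniformly vanishing error. This is asymptotic equivalence in the sense of Le Cam, as in \cite{Nussbaum}. It needs no moment beyond the second, and it decides every two-point testing problem in this range of $k$.

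\begin{corollary}\label{criterion}
Let $\pi,\tilde\pi$ be offspring laws, let $k\to\infty$ with $k=o(n)$, and put
\[
\mathcal D_n=n(q-\tilde q)^2+n\sum_{j\ge3}\big(\theta_j^{1/2}-\tilde\theta_j^{1/2}\big)^2 .
\]
Then $\TV(P_\pi,P_{\tilde\pi})\to0$ if and only if $\mathcal D_n\to0$, and $\TV(P_\pi,P_{\tilde\pi})\to1$ if and only if $\mathcal D_n\to\infty$.
\end{corollary}

\subsection{Thresholds for the offspring moments}

\begin{theorem}\label{moments}
Let $j\ge3$. Suppose the offspring laws $\pi,\tilde\pi$ have finite $j$th moments, $m_i=\tilde m_i$ for $i<j$, and $m_j\ne\tilde m_j$. If $k/n^{1-2/j}\to c\in(0,\infty)$, then
\[
\TV(P_\pi,P_{\tilde\pi})\to\TV\big(\Poi(a m_j),\Poi(a\tilde m_j)\big),\qquad a=\frac{(2c/\sigma^2)^{j/2}}{j!}.
\]
The limit is $0$ if $c=0$ and $1$ if $c=\infty$.
\end{theorem}

The $j$th moment thus becomes visible exactly when vertices with $j$ children appear in the $L$-tree. Before that, no use of the edge lengths or the topology can detect it.

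\section{Goodness-of-fit tests and the CRT}

The CRT model of \cite{BKDRB}, in our units, is a uniform ordered binary tree with $k$ leaves whose $2k-1$ edge lengths have joint density proportional to $s\exp\{-\sigma^2s^2/(2n)\}$, where $s$ is their sum. Let $C_\sigma$ be its law after each length is rounded up to an integer. In that model $\sigma^2s^2/n$ is $\chi^2_{2k}$, which is the source of the $\chi^2$ calibration. Define
\[
X=\frac{\sigma^2N^2}{n},\qquad U=\sum_{j\ge3}(j-1)(j-2)N_j,\qquad \kappa=\frac{\sqrt2\,m_3}{3\sigma^3}.
\]

\begin{theorem}\label{crt}
Fix an offspring law, and let $k\to\infty$ with $k=o(n)$.
\begin{enumerate}
\item If $0<m_3<\infty$, then
$\TV(P_\pi,C_\sigma)=1-\exp(-\kappa k^{3/2}n^{-1/2})+o(1)$.
\item If $m_4<\infty$ and $k/\sqrt n\to c<\infty$, then $(X-2k)/(2\sqrt k)\Rightarrow\mathcal N(\kappa c,1)$. If $m_4<\infty$, $m_3>0$ and $k/\sqrt n\to\infty$, this statistic tends to $+\infty$ in probability.
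\item If $m_4<\infty$, then $(X-U-2k)/(2\sqrt k)\Rightarrow\mathcal N(0,1)$. Moreover $\hat\sigma^2=n(2k+U)/N^2$ satisfies $\sqrt k\,(\hat\sigma^2/\sigma^2-1)\Rightarrow\mathcal N(0,1)$.
\end{enumerate}
\end{theorem}

So if $m_4<\infty$ and more than two children are possible, the model fails at $k\asymp n^{1/3}$, while the $\chi^2_{2k}$ calibration of $X$ survives until $k\asymp n^{1/2}$. After that it rejects a true hypothesis with probability tending to one. Referring $X-U$ to the same quantiles restores the asymptotic level throughout $k=o(n)$.

\section{Consistent estimation of the offspring law}

Put $\hat q=N/n$, $\hat\theta_j=N_j/n$ for $j\ge1$, and $\hat\theta_0=1-\sum_{j\ge1}\hat\theta_j$. Let $\hat\pi$ minimise
\[
\|\B_{\hat q}\nu-\hat\theta\|_1
\]
to within $1/n$ over all probability laws $\nu$ on $\{0,1,\ldots\}$. Choosing from a countable dense set makes $\hat\pi$ measurable. This estimator has no tuning parameter and gives every upper bound below. We say that $\pi$ has a \emph{polynomial tail} if $\pi_j\ge c(1+j)^{-b}$ for some $b,c>0$ and all $j\ge0$. Such laws are dense among offspring laws.

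\begin{theorem}\label{threshold}
\begin{enumerate}
\item If $k\log^2n/n\to\infty$, then $\|\hat\pi-\pi\|_1\to0$ in probability for every offspring law. There are one- and two-sample tests of equality of offspring laws whose size tends to zero and whose power tends to one against every fixed alternative.
\item Let the offspring law $\pi$ have a polynomial tail, and let $A>0$. There is a fixed offspring law $\tilde\pi\neq\pi$ such that
\[
\TV(P_\pi,P_{\tilde\pi})\to
\begin{cases}
0&\text{if }\limsup k\log^2n/n<A,\\
1&\text{if }\liminf k\log^2n/n>A.
\end{cases}
\]
\end{enumerate}
Consequently, an estimator that is consistent for every offspring law exists if and only if $k\log^2n/n\to\infty$.
\end{theorem}

\subsection{Optimal rates}
Fix $\alpha>2$ and an offspring law $\pi^\circ$ with $\pi^\circ_1>0$ and $\sum_j j^\alpha\pi^\circ_j<M<\infty$. For $0<\delta<\min(\pi_0^\circ,\pi_1^\circ)$, let $\mathcal P$ be the compact class of offspring laws with $\sum_jj^\alpha\pi_j\le M$ and $\|\pi-\pi^\circ\|_1\le\delta$.

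\begin{theorem}\label{minimax}
Suppose $\limsup k/n<\pi_0^\circ$, and put
\[
r_n=\min\Big\{1,\Big(\frac n{k\log^2n}\Big)^{\alpha/2}\Big\}.
\]
There are constants $c,C>0$ such that
\[
\sup_{\pi\in\mathcal P}P_\pi(\|\hat\pi-\pi\|_1>Cr_n)\to0,\qquad
\liminf_n\ \inf_{\check\pi}\ \sup_{\pi\in\mathcal P}P_\pi(\|\check\pi-\pi\|_1>cr_n)>0,
\]
where the infimum is over all estimators based on the $L$-tree.
\end{theorem}

The tree has about $n\pi_0$ leaves, so even with 99\% of them the rate for the whole law is only $(\log n)^{-\alpha}$. Individual probabilities behave better, and show one more transition.

\begin{theorem}\label{elbow}
Let $\pi$ be an offspring law and let $k/n\to p\pi_0$ with $0<p<1$. Define $q_*$ by $\psi(q_*)=p\pi_0$, and put
\[
\beta=\frac12\min\Big\{1,\frac{q_*}{1-q_*}\Big\}.
\]
Fix $j\ge0$ and $\epsilon>0$.
\begin{enumerate}
\item With probability tending to one, $\hat\pi_j$ has error at most $n^{-\beta+\epsilon}$. This holds under $\pi$ and under any sequence of offspring laws with the same span converging to $\pi$.
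\item If $\pi$ has a polynomial tail, there are offspring laws $\pi^{(n)}\to\pi$ such that no estimator of the $j$th probability has error at most $n^{-\beta-\epsilon}$ with probability tending to one under both $\pi$ and $\pi^{(n)}$.
\end{enumerate}
\end{theorem}

The exponent $\beta$ takes the parametric value $1/2$ exactly when $p\ge p^*=\psi(1/2)/\pi_0$. By \eqref{psi} and strict convexity, $1/4\le p^*<1/2$ for every offspring law.

\section{Numerical illustrations}

The table evaluates the constants for three standard laws.
\begin{center}
\begin{tabular}{|l|cccc|}
\hline
Offspring law&$\sigma^2$&$\kappa$&$p^*$&$\beta$ at $p=0.1$\\
\hline
Bin$(2,1/2)$&$1/2$&$0$&$1/4$&$0.23$\\
Poisson$(1)$&$1$&$0.47$&$0.29$&$0.20$\\
Geo$(1/2)$&$2$&$1$&$1/3$&$1/6$\\
\hline
\end{tabular}
\end{center}
The simulations in \cite{BKDRB} use $n=1000$ and $k=25$. For the geometric law this gives $q\approx0.171$. The limit model then has about $3.1$ non-binary branch points on average, and centres $X$ near $59$ rather than $50$. These figures evaluate the asymptotic formulas and are not finite-sample bounds.

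\section{Discussion}

For comparing offspring variances under a fourth moment, any growing number of leaves suffices. Testing equality of offspring laws against all alternatives requires $k\gg n/\log^2n$. The lower bound in Theorem \ref{threshold} persists for any fixed number of independent trees.

The equivalence in Theorem \ref{main} is proved only for $k=o(n)$. For $k\asymp n$ we prove a one-sided comparison, which is enough for Theorems \ref{minimax} and \ref{elbow}. We do not treat infinite variance, unknown $n$, random edge lengths or a growing number of trees. The results concern the Galton--Watson model, and say nothing about whether dendrograms of images follow it.

\newpage
\begin{center}\textbf{SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Standard results}

\noindent\underline{\emph{Enumeration}} \cite[Chapter 6]{Pitman}. Give a vertex with $i$ children the weight $[y^i]g(y)$. The ordered forests with $R$ trees and $m\ge1$ vertices have total weight $(R/m)[y^{m-R}]g(y)^m$. If $\sum_j(j-1)N_j=-1$, there are $(N-1)!/\prod_jN_j!$ ordered trees with profile $(N_j)$.

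\noindent\underline{\emph{Local limit theorem}}. Suppose laws $\nu_m$ on $d\mathbb Z$ converge, with their second moments, to a law with variance $v>0$ and maximal span $d$. If $S_m$ is a sum of $m$ independent draws from $\nu_m$, then uniformly in $i\in d\mathbb Z$,
\[
P(S_m=i)=\frac d{\sqrt{2\pi vm}}\Big(e^{-(i-ES_m)^2/(2vm)}+o(1)\Big).
\]
The usual Fourier proof applies, because the characteristic functions are eventually bounded in modulus by one function $e^{-cs^2}$ on $|s|\le\pi/d$. In particular, $P(|\tau|=n)\sim d/(n\sqrt{2\pi\sigma^2n})$ uniformly over a compact class.

\noindent\underline{\emph{Three lines theorem}}. Let $\Delta$ be the generating function of $\nu-\nu'$, where $\nu,\nu'$ are probability laws with $\|\B_q(\nu-\nu')\|_1\le2\epsilon\le2$. Then $|\Delta|\le2$ on the unit disc and $|\Delta|\le2\epsilon$ on the disc $|z-(1-q)|\le q$. The map $\zeta=(1+z)/(1-z)$ sends these discs to $\Re\zeta\ge0$ and $\Re\zeta\ge(1-q)/q$. Hadamard's theorem gives
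\begin{equation}\label{three}
|\Delta(z)|\le2\epsilon^{\min\{1,\ q\Re\zeta/(1-q)\}},\qquad |z|<1 .
\end{equation}

\section{Technical details and proofs}

\subsection{The exact likelihood}
Let $s$ be an ordered tree with $k$ leaves, $N<n$ vertices and out-degrees $d_v$. At each internal vertex $v$ of $s$, record also its number $\xi_v\ge d_v$ of children in the full tree. Put
\[
W=\prod_v\pi_{\xi_v}\binom{\xi_v}{d_v},\qquad R=\sum_v(\xi_v-d_v),\qquad m=n-N,
\]
where $v$ runs over internal vertices. The rest of $\tau_n$ is a forest with $R$ trees and $m$ vertices. If this forest has $\ell$ leaves, the leaves of $s$ are selected with probability
\[
\binom{k+\ell}k^{-1}=k\int_0^1y^{k-1}(1-y)^\ell\,dy .
\]
Substitute $u=\pi_0y$, so that each leaf of the forest has weight $\pi_0-u$. The enumeration formula gives
\begin{equation}\label{exact}
P_\pi(s,(\xi_v))=\frac{W}{P(|\tau|=n)}\,\frac{kR}m\int_0^{\pi_0}u^{k-1}[y^{m-R}](\varphi(y)-u)^m\,du .
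\end{equation}
The sum over $(\xi_v)$ depends on $s$ only through its profile. If $N=n$, the $L$-tree is $\tau_n$ itself and the same is true. This proves the sufficiency in Theorem \ref{main}.

We compare \eqref{exact} with a simpler law. Let $u_0=\psi(q)$ and $x=1-q$, and mark each leaf of the unconditioned tree $\tau$ independently with probability $u_0/\pi_0$. The probability of no mark solves $y=\varphi(y)-u_0$, so it equals $x$. Let $Q$ be the law of the subtree spanned by the marks, given that there is one. For $s$ with $k$ leaves,
\[
Q(s,(\xi_v))=Wx^Ru_0^k/q .
\]
Summing over $(\xi_v)$ shows that the subtree is a Galton--Watson tree with offspring probabilities
\begin{equation}\label{reduced}
p_0=\psi(q)/q,\qquad p_j=\theta_j/q\quad(j\ge1).
\end{equation}
Given the subtree, the variables $\xi_v-d_v$ are independent under $Q$, and are distributed as $\xi-D$ given $D=d_v$.

Now take $q$ from \eqref{q}, so that $u_0=k/n$. Let $S^u_m$ be a sum of $m$ independent variables with generating function $(\varphi(xy)-u)/(\varphi(x)-u)$. Since $\varphi(x)-u=x-(u-u_0)$,
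\begin{equation}\label{ratio}
\frac{P_\pi(s,(\xi_v))}{Q(s,(\xi_v))}
=\frac{qkR}{m\,P(|\tau|=n)}\int_0^{\pi_0}\Big(\frac u{u_0}\Big)^k\Big(1-\frac{u-u_0}x\Big)^mP(S_m^u=m-R)\,\frac{du}u .
\end{equation}
This ratio depends only on $(N,R)$. Note that $m-R=n-1-\sum_v\xi_v$ is a multiple of $d$.

Write $\lambda_0=k$ and $\lambda_j=n\theta_j$ for $j\ge1$. We shall use the identities
\begin{equation}\label{ident}
\sum_{j\ge0}\lambda_j=nq,\quad
\lambda:=\sum_{j\ne1}\lambda_j=nq\psi'(q),\quad
\sum_{j\ge2}(j-1)\lambda_j=k,\quad
\sum_{j\ge2} j(j-1)\lambda_j=n\sigma^2q^2 .
\end{equation}

\subsection{The limit model}
\noindent\textbf{Proof of Theorem \ref{main}}.
By compactness it suffices to treat a convergent sequence of laws, whose dependence on $n$ we suppress. Then $\xi^2$ is uniformly integrable, $q\to0$, and $\varphi''=\sigma^2+o(1)$ uniformly on $[1-q,1]$. With \eqref{ident} this gives
\begin{equation}\label{small}
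n\sigma^2q^2\sim2k,\quad \psi'(q)\sim\sigma^2q,\quad \lambda_2\sim k,\quad\lambda\sim2k,\quad
\sum_{j\ge3}j^2\lambda_j=o(k).
\end{equation}
Also $E[\xi^2;D\ge1]\le E[\xi^2\min(1,q\xi)]\to0$.

Define a law $P^*$ by setting $N=\lceil Y\rceil$, $N_j=Z_j$ for $j\ge3$, and
\[
N_0=k,\qquad N_2=k-1-\sum_{j\ge3}(j-1)N_j,\qquad V=\sum_{j\ne1}N_j,\qquad N_1=N-V .
\]
All orders in probability below refer to $P^*$. By \eqref{ident} and \eqref{small},
\[
N_2-\lambda_2=o_P(\sqrt k),\qquad V-\lambda=o_P(\sqrt k),\qquad w:=\sigma(N-nq)/\sqrt n=O_P(1).
\]
In particular, with probability tending to one we obtain the profile of a tree with $N<n$. Given the profile, draw $R$ from its conditional law under $Q$. We show that the ratio of the probabilities of $(\text{profile},R)$ under $P_\pi$ and $P^*$ is at least $1-o_P(1)$. This suffices, since the total variation distance is the $P^*$-expectation of $(1-\text{ratio})_+$.

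\emph{Step 1: the variable $R$}. Let $\mu_j=E[\xi-D\mid D=j]$. Then
\[
\sum_{j\ge1}\lambda_j\mu_j=nE[\xi-D;D\ge1]=nx\psi'(q).
\]
The contribution to $R$ of the vertices of degree at least three is compound Poisson, with variance at most $nE[\xi^2;D\ge3]=o(n)$. For $j=1,2$ we have $N_j/\lambda_j\to1$ in probability. The contribution of degree $j$ therefore has conditional mean $N_j\mu_j$ and conditional variance $o_P(n)$. Further, $\mu_1=x\varphi''(x)/\varphi'(x)=\sigma^2+o(1)$ and $\lambda_2\mu_2^2\le nE[\xi^2;D=2]=o(n)$. Since $N_1-\lambda_1=N-nq+o_P(\sqrt k)$, we conclude that
\begin{equation}\label{R}
R=nx\psi'(q)+\sigma w\sqrt n+o_P(\sqrt n).
\end{equation}
In particular $R/m=(1+o_P(1))\sigma^2q$.

\emph{Step 2: the profile under $Q$}. Write $\Poi(a;i)$ and $\mathrm{Bin}(N,a;i)$ for point probabilities. By \eqref{reduced}, the enumeration formula and $1-p_1=\psi'(q)$,
\[
Q(\text{profile})=\frac1N\,\mathrm{Bin}(N,\psi'(q);V)\,\frac{\Poi(k;k)\,\Poi(\lambda_2;N_2)}{\Poi(\lambda;V)}\prod_{j\ge3}\Poi(\lambda_j;N_j).
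\]
The binomial has variance $(2+o_P(1))k$, and its mean exceeds $V$ by $\sqrt{2k}\,(w+o_P(1))$. Stirling's formula gives
\begin{equation}\label{Qprofile}
Q(\text{profile})=(1+o_P(1))\,\frac{e^{-w^2/2}}{2\pi k\,nq}\prod_{j\ge3}\Poi(\lambda_j;N_j).
\end{equation}

\emph{Step 3: the ratio \eqref{ratio}}. Restrict the integral to $u=u_0(1+y/\sqrt k)$ with $|y|\le K$, where $K$ is fixed. Since $m/(nx)=1+O_P(n^{-1/2})$ and $k=o(n)$, uniformly in $y$,
\[
\Big(\frac u{u_0}\Big)^k=e^{y\sqrt k-y^2/2+o(1)},\qquad
\Big(1-\frac{u-u_0}x\Big)^m=e^{-y\sqrt k+o_P(1)} .
\]
The steps of $S_m^u$ converge, with their second moments, to the limiting offspring law. Their mean is
\[
\frac{x\varphi'(x)}{x-(u-u_0)}=1-\psi'(q)+O(\sqrt k/n).
\]
By \eqref{R}, $m-R-ES_m^u=-\sigma w\sqrt n+o_P(\sqrt n)$. The local limit theorem yields
\[
\frac{P(S_m^u=m-R)}{P(|\tau|=n)}=(1+o_P(1))\,n\,e^{-w^2/2}.
\]
We have $du/u\sim dy/\sqrt k$. As $K$ is arbitrary, \eqref{ratio} is at least
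\[
(1-o_P(1))\,k\,n\sigma^2q^2\sqrt{2\pi/k}\;e^{-w^2/2}=(1-o_P(1))\,2k\sqrt{2\pi k}\;e^{-w^2/2}.
\]
Multiplying by \eqref{Qprofile} and using $nq\sim\sqrt{2kn}/\sigma$ gives
\[
(1-o_P(1))\,\frac{\sigma}{\sqrt{\pi n}}\,e^{-w^2}\prod_{j\ge3}\Poi(\lambda_j;N_j)=(1-o_P(1))\,P^*(\text{profile}).
\]
The conditional law of $R$ is the same under $Q$ and $P^*$, so the required bound follows. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{criterion}}.
The Hellinger affinity of the two limit models is
\[
\Big(\frac{2\sigma\tilde\sigma}{\sigma^2+\tilde\sigma^2}\Big)^{1/2}
\exp\Big\{-\frac{\sigma^2\tilde\sigma^2\,n(q-\tilde q)^2}{2(\sigma^2+\tilde\sigma^2)}-\frac n2\sum_{j\ge3}\big(\theta_j^{1/2}-\tilde\theta_j^{1/2}\big)^2\Big\}.
\]
If $\sigma\ne\tilde\sigma$, then $n(q-\tilde q)^2\asymp k\to\infty$. So the affinity tends to one exactly when $\mathcal D_n\to0$, and to zero exactly when $\mathcal D_n\to\infty$. \qed

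\medskip
For the lower bounds we need a version that allows $k\asymp n$.

\begin{lemma}\label{twopoint}
Let $\pi,\tilde\pi$ vary with $n$ in a compact class. Suppose $k\to\infty$, that $k/(n\pi_0)$ and $k/(n\tilde\pi_0)$ are at most a constant smaller than one, and that
\begin{equation}\label{close}
n(q-\tilde q)^2+n\sum_{j\ge0}\big(\theta_j^{1/2}-\tilde\theta_j^{1/2}\big)^2\to0 .
\end{equation}
Then $\limsup\TV(P_\pi,P_{\tilde\pi})<1$. If $k=o(n)$, the distance tends to zero.
\end{lemma}

\begin{proof}
Pass to a subsequence along which both laws and $k/n$ converge. If $k/n\to0$, then \eqref{close} forces $\sigma-\tilde\sigma\to0$, and the preceding proof applies.

Otherwise $q$ has a limit in $(0,1)$, and $\lambda_0,\lambda_1,\lambda_2\asymp n$. Redefine $P^*$ by taking $N_1,N_3,N_4,\ldots$ independent Poisson with means $\lambda_j$, with $N_0$, $N_2$ and $R$ obtained as before. The variance bounds above, with $O$ in place of $o$, show that $N-nq$, $N_2-\lambda_2$ and $R-nx\psi'(q)$ are $O_P(\sqrt n)$. Suppose all three are at most $K\sqrt n$ in absolute value. Then
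\[
\frac{Q(\text{profile})}{P^*(\text{profile})}=\frac{\Poi(k;k)\,\Poi(\lambda_2;N_2)}{N\,\Poi(nq;N)}\ge c_Kn^{-3/2}.
\]
In \eqref{ratio}, restrict to $|u-u_0|\le n^{-1/2}$. The logarithm of the product of the two powers is $(u-u_0)(n-m/x)+O(1)=O(1)$. Also $m-R-ES_m^u=O(\sqrt n)$, and the steps converge to a law with the same support as the limiting offspring law. Hence $P(S_m^u=m-R)\ge c_Kn^{-1/2}$, and \eqref{ratio} is at least $c_Kn^{3/2}$.

The likelihood ratio of $P_\pi$ to $P^*$ is thus bounded away from zero in $P^*$-probability. So a sequence of sets of profiles with vanishing $P_\pi$-probability has vanishing $P^*$-probability. The same holds for $P_{\tilde\pi}$ and $\tilde P^*$. By \eqref{close}, $\TV(P^*,\tilde P^*)\to0$. No sets of profiles can therefore have probability tending to zero under $P_\pi$ and to one under $P_{\tilde\pi}$. Sufficiency completes the proof.
\end{proof}

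By convexity and \eqref{psi}, $\tilde\psi'(y)\ge\tilde\pi_0y$, and $q\asymp\tilde q$. Since $\tilde\psi(\tilde q)=\psi(q)$, it follows that
\begin{equation}\label{qq}
|q-\tilde q|\le C\,|\varphi(1-q)-\tilde\varphi(1-q)|/q ,
\end{equation}
with $C$ uniform over compact classes.

\medskip\noindent\textbf{Proof of Theorem \ref{moments}}.
Let $0<c<\infty$, so that $nq^j/j!\to a$. Then $n\theta_j\to am_j$. Since $\sum_i\binom ij\theta_i=q^jm_j/j!$, we also have $n\sum_{i>j}\theta_i\to0$. The same holds for $\tilde\pi$, with $\tilde m_j$.

By Taylor's theorem, $(\varphi-\tilde\varphi)^{(i)}(1-q)=O(q^{j-i})$ for $i<j$. So \eqref{qq} gives $q-\tilde q=O(q^{j-1})$, and $n(q-\tilde q)^2\to0$. For $3\le i<j$ it follows that $\theta_i-\tilde\theta_i=O(q^j)$. One of $m_j,\tilde m_j$ is positive, so $m_i=\tilde m_i>0$ and $\theta_i\asymp q^i$. Hence
\[
n\big(\theta_i^{1/2}-\tilde\theta_i^{1/2}\big)^2=O(nq^{2j-i})\to0 .
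\]
In the two limit models, the coordinates other than $Z_j$ thus have joint laws at vanishing distance. This gives the stated limit. The cases $c=0$ and $c=\infty$ follow by monotonicity in $k$. \qed

\subsection{The CRT approximation}
\noindent\textbf{Proof of Theorem \ref{crt}}.
(1) As in the last proof, $n\sum_{j\ge3}\theta_j\sim nq^3m_3/6\sim\kappa k^{3/2}n^{-1/2}$. By Theorem \ref{main}, the $L$-tree has no vertex with three or more children with probability $\exp(-\kappa k^{3/2}n^{-1/2})+o(1)$. This settles the case $k/n^{1/3}\to\infty$, so by taking subsequences we may assume $k=O(n^{1/3})$.

Under $C_\sigma$, the shape and the edge lengths are uniform given the total length. By Theorem \ref{main}, it remains to show that this total is close in total variation to $\lceil Y\rceil$. Let $f(s)$ be the joint density of the unrounded lengths at a point with sum $s$. The rounded total equals $N$ with probability
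\[
\binom{N-1}{2k-2}Ef(N-H),
\]
where $H$ is a sum of $2k-1$ independent uniform variables on $[0,1]$. Take $N=nq+O(\sqrt n)$ and $s=N-k+\frac12$. The binomial coefficient is $(1+O(k^2/n))s^{2k-2}/(2k-2)!$. Also $H-k+\frac12=O_P(\sqrt k)$, and $(\log f)'=O(\sqrt{k/n})$ within distance $k$ of $s$. So the probability is at least
\[
(1-o(1))f(s)\,s^{2k-2}/(2k-2)!.
\]
Apart from the first factor, this is the density of $(n\chi^2_{2k})^{1/2}/\sigma$ at $s$. By Stirling's formula it is asymptotic to the normal density with mean $\sqrt{2kn}/\sigma$ and variance $n/(2\sigma^2)$. Finally, $\psi(q)=\sigma^2q^2/2+O(q^3)$ gives $nq=\sqrt{2kn}/\sigma+O(k)$, and $k=o(\sqrt n)$. The probability is therefore at least $(1-o(1))P(\lceil Y\rceil=N)$, which suffices.

(2) and (3). We may work in the limit model, where
\[
\frac{X-n\sigma^2q^2}{2\sqrt k}\Rightarrow\mathcal N(0,1).
\]
By \eqref{ident}, $n\sigma^2q^2-2k=EU$ exactly. Moreover,
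\[
EU=\tfrac13nq^3m_3+O(nq^4),\qquad \operatorname{Var}U\le Cn(q^3m_3+q^4m_4)=o(k).
\]
Thus $EU/(2\sqrt k)=(\kappa+o(1))k/\sqrt n$ and $U-EU=o_P(\sqrt k)$. This proves the assertions about $X$ and $X-U$. The last assertion follows from $\hat\sigma^2/\sigma^2-1=-(X-U-2k)/X$ and $X/(2k)\to1$ in probability. \qed

\subsection{Upper bounds for estimation}

\begin{lemma}\label{conc}
Let $k\ge n/\log^3n$ and $\delta_n=n^{-1/2}\log^5n$. With probability tending to one, uniformly over a compact class,
\[
\|\hat\theta-\B_{\hat q}\pi\|_1\le\delta_n,\qquad |\psi(\hat q)-\min(k/n,\pi_0)|\le\delta_n .
\]
\end{lemma}

\begin{proof}
Give the vertices of $\tau$ independent uniform labels. For $u\in\{\pi_0i/n^3:1\le i\le n^3\}$, mark the leaves with label at most $u/\pi_0$, and let $L_u$ be the subtree they span. If non-empty, it is a Galton--Watson tree with the law $(p_j)$ in \eqref{reduced} for $q_u=\psi^{-1}(u)$. Its out-degrees in depth-first order form an initial segment of an independent sequence from $(p_j)$.

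Among the first $\ell\le n$ terms of that sequence, the vector of counts differs from $(\ell p_j)$ in expected $\ell^1$ norm by at most $\sum_j\sqrt{np_j}\le C\sqrt n$. Here we used Cauchy--Schwarz and $\sum_jj^2p_j\le1+\sigma^2$. By the bounded differences inequality, the difference exceeds $\sqrt n\log n$ with probability at most $e^{-c\log^2n}$. Likewise, the event that $|\tau|=n$ and the number of marks differs from $nu$ by more than $\sqrt n\log n$ has probability at most $e^{-c\log^2n}$. These bounds survive a union over $\ell$ and $u$, and division by $P(|\tau|=n)\ge cn^{-3/2}$.

Realise the sample as the $k$ leaves with the smallest labels. With probability $1-O(1/n)$ the grid separates all labels, and then the $L$-tree equals some $L_u$. For this $u$,
\[
|N_0-nu|\le\sqrt n\log n,\qquad \sum_j|N_j-Np_j|\le\sqrt n\log n .
\]
The total number of leaves is within $\sqrt n\log n$ of $n\pi_0$, so $|u-\min(k/n,\pi_0)|\le2n^{-1/2}\log n$. Since $p_0=u/q_u$, the two displayed bounds give
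\[
|\hat q/q_u-1|\le2n^{-1/2}u^{-1}\log n\le Cn^{-1/2}\log^4n .
\]
Hence $\|\hat\theta-\B_{q_u}\pi\|_1\le Cn^{-1/2}\log^4n$. Both $\B_q\pi$ and $\psi(q)$ are Lipschitz in $q$, which completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{threshold}(1), the upper bound in Theorem \ref{minimax}, and Theorem \ref{elbow}(1)}.
Work on the event in Lemma \ref{conc}. There $\|\B_{\hat q}(\hat\pi-\pi)\|_1\le3\delta_n\le2n^{-1/3}$, and $\hat q\ge c\sqrt{k/n}$ by \eqref{psi}. On $|z|=1/2$ we have $\Re\zeta\ge1/3$. So \eqref{three} and Cauchy's estimate give
\begin{equation}\label{band}
|\hat\pi_j-\pi_j|\le2^{j+1}n^{-\hat q/9}\qquad\text{for all }j .
\end{equation}
Sum over $j\le J=(\hat q\log n)/10$. Since both laws have mass one,
\[
\|\hat\pi-\pi\|_1\le2\sum_{j\le J}|\hat\pi_j-\pi_j|+2\sum_{j>J}\pi_j\le8n^{-\hat q/25}+2\sum_{j>J}\pi_j .
\]
If $k\log^2n/n\to\infty$, then $J\to\infty$, which proves consistency. For the tests, use the simultaneous confidence intervals \eqref{band}, each of which shrinks to a point. Reject when some interval excludes the hypothesised value, or when the intervals from two trees are disjoint for some $j$.

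For $\pi\in\mathcal P$ and $k\ge n/\log^2n$, the last display is at most $CJ^{-\alpha}\le C'r_n$. For smaller $k$ we have $r_n=1$, and the bound is trivial.

In Theorem \ref{elbow}, $\hat q\to q_*$. Apply \eqref{three} on a small fixed circle $|z|=r$, where $\Re\zeta\ge(1-r)/(1+r)$, and use $\delta_n=n^{-1/2+o(1)}$. For $r$ small enough, Cauchy's estimate gives an error at most $2r^{-j}n^{-\beta+\epsilon/2}$. \qed

\subsection{Lower bounds for estimation}
Fix an integer $b\ge4$. For $t>0$ let
\[
F_t(z)=(1-z)^{2b}\exp\Big(-t\,\frac{1+z}{1-z}\Big)=\sum_{j\ge0}c_j(t)z^j .
\]
On the unit disc, $|F_t|\le C$ and $|F_t^{(b)}|\le C(1+t)^b$. Cauchy's estimate and Parseval's identity give
\begin{equation}\label{coef}
|c_j(t)|\le C\min\Big\{1,\Big(\frac{1+t}{1+j}\Big)^b\Big\},\qquad
\sum_j\Big(1+\frac j{1+t}\Big)^{2b}c_j(t)^2\le C .
\end{equation}
Letting $z\uparrow1$ shows that $\sum_jj^ic_j(t)=0$ for $i=0,1,2$. Thinning acts on $F_t$ by the identity
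\begin{equation}\label{eigen}
F_t(1-q+qz)=q^{2b}e^{-t(1-q)/q}F_{t/q}(z).
\end{equation}

\begin{lemma}\label{hidden}
Let $\pi$ be an offspring law with $\pi_j\ge c(1+j)^{-b}$ for all $j$. There is $\eta>0$ such that, for every $t>0$,
\[
\tilde\pi_j=\pi_j+\eta(1+t)^{-b}c_j(t)
\]
is an offspring law with full support and variance $\sigma^2$. Whenever $k/n<\min(\pi_0,\tilde\pi_0)$,
\[
|q-\tilde q|+\sum_{j\ge0}\big(\theta_j^{1/2}-\tilde\theta_j^{1/2}\big)^2\le Ce^{-2t(1-q)/q},
\]
with $C$ independent of $t$, $k$ and $n$.
\end{lemma}

\begin{proof}
By \eqref{coef}, a small $\eta$ ensures $|\tilde\pi_j-\pi_j|\le\pi_j/2$. This gives the first assertion. By \eqref{qq}, $|q-\tilde q|\le CF_t(1-q)/q\le Ce^{-2t(1-q)/q}$.

Let $G$ be the time of the $(j+1)$st success in trials with success probability $q$. Then $P(G=i+1)=q\,\mathrm{Bin}(i,q;j)$ and $EG=(j+1)/q$. By Jensen's inequality,
\[
\theta_j\ge cq^{-1}EG^{-b}\ge cq^{b-1}(1+j)^{-b}.
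\]
By \eqref{coef} and \eqref{eigen},
\[
|(\B_q\tilde\pi)_j-\theta_j|\le Cq^be^{-t(1-q)/q}(1+j)^{-b}\le C'e^{-t(1-q)/q}\theta_j .
\]
So the squared Hellinger distance from $\B_q\pi$ to $\B_q\tilde\pi$ is at most $Ce^{-2t(1-q)/q}$. That from $\B_q\tilde\pi$ to $\B_{\tilde q}\tilde\pi$ is at most their $\ell^1$ distance, hence at most $2|q-\tilde q|$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{threshold}(2)}.
The exponent $b$ of a polynomial tail can be increased to an integer at least four. Take $\tilde\pi$ from Lemma \ref{hidden} with $t=\sqrt{A/(2\sigma^2)}$. By monotonicity it suffices to consider $k\sim A'n/\log^2n$ with $0<A'\ne A$. Then
\[
\frac tq\sim\frac12\sqrt{\frac A{A'}}\,\log n .
\]
If $A'<A$, Lemma \ref{hidden} gives \eqref{close}, and the distance tends to zero by Lemma \ref{twopoint}.

Let $A'>A$. Under either law, $\hat q/q\to1$ in probability by Lemma \ref{conc}. Evaluating \eqref{eigen} at $z=-1$ shows that, with probability tending to one,
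\[
\|\B_{\hat q}(\pi-\tilde\pi)\|_1\ge c\,\hat q^{\,2b}e^{-t/\hat q}>2\delta_n .
\]
By Lemma \ref{conc}, the test that accepts $\pi$ when $\|\hat\theta-\B_{\hat q}\pi\|_1\le\delta_n$ has both errors tending to zero.

Finally, if $k\log^2n/n$ does not tend to infinity, it is bounded along a subsequence. For $A$ above that bound, no estimator is consistent for both $\pi$ and $\tilde\pi$. \qed

\medskip\noindent\textbf{Proof of the lower bound in Theorem \ref{minimax}}.
By discarding leaves, it suffices to treat $k\ge n/\log^2n$. Take $b>\alpha+1$ and $t=\lceil A\sqrt{k/n}\,\log n\rceil$, where $A$ is a large constant. Then $t^{-\alpha}\asymp r_n$.

We first find a perturbation whose mass lies at degrees of order at most $t$. With independent uniform signs $\varepsilon_i$, let
\[
\sum_je_jz^j=F_t(z)\sum_{0\le i<t}\varepsilon_iz^i,\qquad v_j=Ee_j^2=\sum_{0\le i<t}c_{j-i}(t)^2,
\]
where coefficients with negative index are zero. The exponential factor in $F_t$ has modulus one almost everywhere on the unit circle. Hence $\|c(t)\|_2\ge1$, and $\|e\|_1\ge\|e\|_2\ge1$ for all signs. We have $v_j\le\|c(t)\|_2^2$ and $\sum_jv_j=t\|c(t)\|_2^2$. Khintchine's inequality therefore gives
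\[
E\|e\|_1\ge c\sum_jv_j^{1/2}\ge ct .
\]
By Cauchy--Schwarz and \eqref{coef},
\[
E\sum_jj^\alpha|e_j|\le\Big(\sum_j\frac{j^{2\alpha}}{(1+j/t)^{2b}}\Big)^{1/2}\Big(\sum_j(1+j/t)^{2b}v_j\Big)^{1/2}\le Ct^{\alpha+1}.
\]
So for some choice of signs, $\sum_jj^\alpha|e_j|\le Ct^\alpha\|e\|_1$. Fix that choice.

The positive and negative parts of $e$ have the same mass, mean and second moment. Multiply each by $\eta t^{-\alpha}/\|e\|_1$ and add it to $\pi^\circ$. Restore total mass one and mean one by changing the probabilities at $0$ and $1$. These changes are $O(\eta)$ and are the same in both cases. For small fixed $\eta$ we obtain $\pi,\tilde\pi\in\mathcal P$ with
\[
\pi-\tilde\pi=\eta t^{-\alpha}e/\|e\|_1,\qquad \|\pi-\tilde\pi\|_1=\eta t^{-\alpha},
\]
and with $k/(n\pi_0)$ and $k/(n\tilde\pi_0)$ at most a constant smaller than one.

By \eqref{psi}, $q\le\sqrt{k/(n\pi_0)}$. So $e^{-t(1-q)/q}\le n^{-10}$ if $A$ is large. Thinning contracts the $\ell^1$ norm of coefficients, and this norm is submultiplicative. By \eqref{coef} and \eqref{eigen},
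\[
\|\B_q(\pi-\tilde\pi)\|_1\le t\,q^{2b}n^{-10}\|c(t/q)\|_1\le Ct^2n^{-10}\le n^{-9}.
\]
By \eqref{qq}, $|q-\tilde q|\le n^{-8}$, and \eqref{close} follows. Lemma \ref{twopoint} shows that $\TV(P_\pi,P_{\tilde\pi})$ stays away from one. Every estimator therefore has error at least $\eta t^{-\alpha}/2$ under one of the two laws, with probability bounded away from zero. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{elbow}(2)}.
Suppose $q_*<1/2$. Let $\pi^{(n)}$ be the law $\tilde\pi$ in Lemma \ref{hidden} with $t=(1+\epsilon)\beta\log n$. By \eqref{coef}, $\pi^{(n)}\to\pi$. Since $e^{-2t(1-q)/q}=n^{-1-\epsilon+o(1)}$, condition \eqref{close} holds. The function $e^tc_j(t)$ is a polynomial in $t$ with leading term $(-2t)^j/j!$. Hence
\[
|\pi^{(n)}_j-\pi_j|=n^{-(1+\epsilon)\beta+o(1)}\gg n^{-\beta-\epsilon},
\]
and Lemma \ref{twopoint} gives the result.

Suppose $q_*\ge1/2$. Put $h=n^{-(1+\epsilon)/2}$, and let $\pi^{(n)}=\tilde\pi$ have generating function $\varphi(z)+hz^j(1-z)^2$. Each probability changes by a factor $1+O(h)$, so $\B_q\pi$ and $\B_q\tilde\pi$ are at squared Hellinger distance $O(h^2)$. By \eqref{qq}, $q-\tilde q=O(h)$. Changing the retention probability from $q$ to $\tilde q$ costs $O(h^2)$ in squared Hellinger distance per child, and the mean number of children is one. So \eqref{close} holds again, while $|\pi_j^{(n)}-\pi_j|=h\gg n^{-1/2-\epsilon}$. Lemma \ref{twopoint} completes the proof. \qed

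\end{document}
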